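# Randomized Strategyproof Facility Location with Prediction: The Exact Trade-off between Error Tolerance and Robustness on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized mechanisms that place one facility to minimize the maximum cost, are strategyproof (SP) in expectation, and receive a prediction of the optimal location. Suppose that a mechanism must be a $(1+\alpha)$-approximation whenever the prediction error is at most $\eta$. How robust can it be to larger errors?

On the real line we answer this question exactly, in the worst case over the number of agents. The answer is an explicit function of $\eta$ and $\alpha$, and it is attained by a group strategyproof mechanism. It strictly improves on the known mixture of MinMaxP and LRM whenever $0<\eta<\alpha<\frac12$. For example, the optimal pair of $\frac43$-consistency and $\frac53$-robustness can be kept while the ratio $\frac43$ extends to all errors up to $\frac15$, and no further. We also determine the trade-off for two agents, and show that it is different. On trees, we show that randomization does not improve the deterministic ratio $1+\min(1,\eta)$ in the worst case over trees and numbers of agents.

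## 1 Introduction

In strategic facility location, agents report their positions and a mechanism chooses where to build a facility. For the maximum cost on the line, Procaccia and Tennenholtz [11] showed that the best ratio of an SP mechanism is $2$ without randomization and $\frac32$ with it. Their LRM mechanism attains $\frac32$ by returning the two extreme reports with probability $\frac14$ each, and their midpoint otherwise.

A prediction of the optimal location allows better guarantees when it is accurate. The MinMaxP mechanism of Agrawal et al. [1] projects the prediction onto the interval spanned by the reports, and has ratio $1+\min(1,\eta)$ for prediction error $\eta$. Chan, Lin and Wang [6] proved that this is optimal for deterministic mechanisms at every $\eta$. For randomized mechanisms, they proved a lower bound of $\frac32$ for $\eta\ge\frac12$. They also analyzed the *mixture* that runs LRM with probability $q$ and MinMaxP otherwise, whose ratio is
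$$1+\tfrac q2+(1-q)\min(1,\eta).$$

Balkanski, Gkatzelis and Shahkarami [4] had shown that the mixture optimally trades *consistency*, the ratio at error zero, against *robustness*, the ratio at arbitrary error. This leaves open whether its dependence on the error can be improved. We show that it can, and determine how far its ratio at any given error bound can be lowered for a given robustness.

### 1.1 Our Contributions

Call a mechanism *$(\eta,\alpha,\beta)$-good* if it is a $(1+\alpha)$-approximation for errors up to $\eta$ and is $(1+\beta)$-robust. Our lower bounds apply to all randomized SP mechanisms, without assuming anonymity or scale invariance.

- For the real line, we obtain the following results.

  - Let $0<\eta<\frac12$ and $\eta\le\alpha\le\frac12$. SP $(\eta,\alpha,\beta)$-good mechanisms exist for every number of agents if and only if $\beta$ is at least
  $$B(\eta,\alpha)=\sup_{v\ge v_0}\ \frac1{1+v}\left[\frac{\alpha}{\eta}\,v-\frac{\alpha-\eta}{\eta\min(\eta,1-2\eta)}\Big(\frac v{v_0}\Big)^{1+\eta}\right],\qquad v_0=\max\Big\{\frac{1-\eta}{\eta},\frac{1+\eta}{1-\eta}\Big\}$$
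  (Theorems 1 and 2). The optimal mechanism is group strategyproof and randomizes over at most nine points.

  - For $\alpha<\frac12$, the optimal robustness $2-\alpha$ of a $(1+\alpha)$-consistent mechanism can be kept exactly for tolerances $\eta\le\alpha/(2-\alpha)$. At the other end, for fixed $\eta$, allowing ratio $1+\eta+\varepsilon$ buys robustness $2-\Theta(\varepsilon^{1/(1+\eta)})$. The mixture gives only $2-\Theta(\varepsilon)$ (Corollary 1).

  - For two agents and the same range of parameters, the optimal $\beta$ is $\frac12+\max\{1,\frac{\eta}{1-2\eta}\}(\frac12-\alpha)$. At $\alpha=\eta$, three agents are already strictly harder than two (Theorem 3 and Proposition 2).

- For trees, the ratio $1+\min(1,\eta)$ of the deterministic Tree MinMaxP mechanism [6] cannot be improved by randomization, in the worst case over trees and numbers of agents (Theorem 4).

The other parameter values on the line are simpler. No mechanism has $\alpha<\min(\eta,\frac12)$ (Proposition 1), LRM is optimal for $\alpha\ge\frac12$, and $\eta=0$ is the case settled in [4]. The table shows the best robustness in three examples.

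| Tolerance $\eta$ | Ratio $1+\alpha$ | Mixture [4, 6] | Optimum, all $n$ | Optimum, $n=2$ |
|---|---|---|---|---|
| $1/5$ | $4/3$ | $16/9$ | $5/3$ | $5/3$ |
| $1/4$ | $1.3$ | $1.9$ | $\approx1.764$ | $1.7$ |
| $1/3$ | $4/3$ | $2$ | $2$ | $5/3$ |

**Organization.** Section 2 sets up the model. Sections 3 and 4 treat the line and trees, and Section 5 treats coalitions.

### 1.2 Related Work

**Mechanism Design for Facility Location.** The device of letting an agent misreport so that her true position becomes the optimal location comes from [11], and we use it throughout. Alon et al. [2] proved a prediction-free lower bound of $2-o(1)$ on trees, and Theorem 4 adapts their argument. Recent prediction-free lower bounds for the maximum cost concern Euclidean spaces [7, 8].

**Learning-augmented Mechanism Design.** This area began with [1, 13], and the results closest to ours are those of [4, 6]. The lower bounds on the line in [4, 6, 11] use two agents, and [4] reduces to lotteries whose only interior outcome is the midpoint. Theorem 3 shows that two agents cannot give the answer to our question. Error tolerance has been studied in scheduling [3] and in auctions [10, 12]. Angelopoulos et al. [14] proposed prescribing the ratio of an online algorithm as a step function of the error, and our requirement is such a function with two levels.

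## 2 Preliminaries

There are $n\ge2$ agents with profile $\mathbf x=(x_1,\dots,x_n)$ in a metric space. A mechanism maps $\mathbf x$ and a prediction $\pi$ to a random location $Y$. For fixed $\pi$, the *cost function* of this lottery is $C_{\mathbf x}(t)=\mathbb E[d(t,Y)]$.

The mechanism is *SP* if $C_{\mathbf x}(x_i)\le C_{(x_i',\mathbf x_{-i})}(x_i)$ for all $\pi,\mathbf x,i,x_i'$. It is *group strategyproof* (GSP) if no joint misreport strictly lowers the expected cost of every member of a coalition.

Let $o$ minimize $\mathrm{MC}(\mathbf x,y)=\max_i d(x_i,y)$, and let $r=\mathrm{MC}(\mathbf x,o)$. The prediction error is $d(o,\pi)/r$. A mechanism is a *$\gamma$-approximation for error bound $\eta$* if $\mathbb E[\mathrm{MC}(\mathbf x,Y)]\le\gamma r$ whenever $d(o,\pi)\le\eta r$. It is *$\gamma$-robust* if this inequality always holds.

On the line, let the reports span the interval $[x,y]$, with center $c$ and radius $r$. Then $\mathbb E[\mathrm{MC}(\mathbf x,Y)]=r+C_{\mathbf x}(c)$. So a mechanism is $(\eta,\alpha,\beta)$-good exactly when
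$$C_{\mathbf x}(c)\le\beta r\ \text{ always},\qquad C_{\mathbf x}(c)\le\alpha r\ \text{ whenever }|c-\pi|\le\eta r.$$
A finite cost function is convex and 1-Lipschitz, and satisfies $C_{\mathbf x}(x)+C_{\mathbf x}(y)\ge y-x$.

We need two standard facts. The first appears in [2, 9], and the second is familiar from one-dimensional potential theory [5].

**Lemma 1.** *If $\mathbf x'$ is obtained from $\mathbf x$ by moving only agents located at $t$, then $C_{\mathbf x}(t)\le C_{\mathbf x'}(t)$ for every SP mechanism.*

*Proof.* Move the agents one at a time and apply strategyproofness to each move. ∎

**Lemma 2.** *Let $G$ be convex and 1-Lipschitz on $[x,y]$, with $G(x)+G(y)=y-x$. Let $Y\in[x,y]$ satisfy $\mathbb P[Y\le t]=(1+G'_+(t))/2$ for $x\le t<y$. Then $\mathbb E|Y-t|=G(t)$ on $[x,y]$.*

*Proof.* The right derivative $G'_+$ is nondecreasing, right-continuous and in $[-1,1]$, so $Y$ exists. The two functions have the same right derivative, and the same sum of values at $x$ and $y$. ∎

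## 3 The Real Line

We first identify which ratios are possible when robustness is ignored. The following extends Theorem 3 of [6] to $\eta<\frac12$ by the same argument.

**Proposition 1.** *For every $n\ge2$ and $\eta\ge0$, the best ratio of a randomized SP mechanism for error bound $\eta$ is $1+\min(\eta,\frac12)$.*

*Proof.* MinMaxP and LRM give the upper bound. For the lower bound, we may assume $\eta\le\frac12$. Let $\pi=0$, and split the agents into two nonempty groups at $\pm(1-\eta)$. By symmetry, assume $C_{\mathbf x}(1-\eta)\ge1-\eta$. Move the right group to $1+\eta$. The new profile $\mathbf x'$ has center $\eta$ and radius $1$. By Lemma 1 and the Lipschitz property, $C_{\mathbf x'}(\eta)\ge(1-\eta)-(1-2\eta)=\eta$. ∎

For the rest of this section, fix $0<\eta<\frac12$ and $\eta\le\alpha\le\frac12$. Put
$$\rho=\frac\alpha\eta,\qquad v_*=\frac{1-\eta}{\eta},\qquad \kappa=\frac{1+\eta}{1-\eta},\qquad v_0=\max(v_*,\kappa),\qquad D=\frac{\rho-1}{\min(\eta,1-2\eta)}.$$
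Note that $v_0=v_*$ exactly when $\eta\le\frac13$. With $\phi(v)=\rho v-D(v/v_0)^{1+\eta}$, we have
$$B(\eta,\alpha)=\sup_{v\ge v_0}\frac{\phi(v)}{1+v}.$$

We also put
$$w_0=\frac{\alpha-\eta}{1-2\eta}\le\frac12,\qquad s_0=1-w_0,\qquad \ell(v)=s_0v+w_0.$$
The most robust mixture with ratio $1+\alpha$ at error $\eta$ has $q=2w_0$ and robustness $1+s_0$. A direct calculation gives
$$\rho v-\ell(v)=\frac{\rho-1}{1-2\eta}\big((1-\eta)v-\eta\big).\tag{3.1}$$
Substituting $v_*$ and $\kappa$, and using that $\ell(v)/(1+v)$ is nondecreasing, we obtain
$$\phi(v_0)=\ell(v_0),\qquad \frac{\ell(v_0)}{1+v_0}\ge\frac{\ell(v_*)}{1+v_*}=1-\alpha.\tag{3.2}$$

### 3.1 Lower Bounds

Fix an SP $(\eta,\alpha,\beta)$-good mechanism, and let $\pi=0$. For $v>0$ and $k\ge1$, call $(v,k,\Delta)$ *reachable* if some profile $\mathbf x$ in $[-1,v]$ has an agent at $-1$, at least $k$ agents at $v$, and
$$C_{\mathbf x}(v)\ge\rho v-\Delta.$$
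The plan is to move a group of agents to the right in small steps, leaving one of them behind at each step. The agent left behind has a low cost, and convexity then keeps the cost of the group high.

**Lemma 3.** *The triple $(v_*,\,n-1,\,(\rho-1)/\eta)$ is reachable. If $(v,k,\Delta)$ is reachable, then $\beta\ge(\rho v-\Delta)/(1+v)$.*

*Proof.* Put one agent at $-1$ and the others at $v_*$, at distance $1/\eta$ from her. If she reports $-1-1/\eta$, the center is $-1$, the radius is $1/\eta$, and the error is $\eta$. Hence $C_{\mathbf x}(-1)\le\rho$, and
$$C_{\mathbf x}(v_*)\ge1/\eta-\rho=\rho v_*-(\rho-1)/\eta.$$
For the second claim, an agent at $v$ can report $2v+1$, which makes the center $v$ and the radius $1+v$. Hence $C_{\mathbf x}(v)\le\beta(1+v)$. ∎

**Lemma 4.** *Let $(v,k,\Delta)$ be reachable with $k\ge2$. If $1\le\theta<1+1/\eta$ and $\theta v\ge\kappa$, then*
$$\Big(\theta v,\ k-1,\ \frac{\theta\,\Delta}{1+\eta-\eta\theta}\Big)$$
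*is reachable.*

*Proof.* Let $t=\eta\theta v/(1+\eta)$, so that $0<t<v$. Move one agent from $v$ to $t$, and move $k-1$ agents from $v$ to $\theta v$. Call the new profile $\mathbf x'$, and let $H(z)=\rho z-C_{\mathbf x'}(z)$. Lemma 1 gives $H(v)\le\Delta$.

The agent at $t$ can report $-\theta v/\kappa\le-1$. The resulting profile has center $t$ and radius $t/\eta$, so its error is $\eta$. Strategyproofness gives $C_{\mathbf x'}(t)\le\alpha t/\eta$, that is, $H(t)\ge0$. Since $H$ is concave and $t<v\le\theta v$,
$$H(\theta v)\le\frac{\theta v-t}{v-t}\,\Delta=\frac{\theta\,\Delta}{1+\eta-\eta\theta}.\qquad∎$$

**Theorem 1.** *Let $0<\eta<\frac12$ and $\eta\le\alpha\le\frac12$. Every randomized SP $(\eta,\alpha,\beta)$-good mechanism for $n$ agents on the line has $\beta\ge B(\eta,\alpha)-O(1/n)$, where the constant depends only on $\eta$ and $\alpha$.*

*Proof.* We may assume that $n$ is large. We first show that $(v_0,n-2,D)$ is reachable. For $\eta\le\frac13$, this follows from Lemma 3. For $\eta>\frac13$, apply Lemma 4 once with
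$$\theta=\frac{\kappa}{v_*}=\frac{\eta(1+\eta)}{(1-\eta)^2}\in(1,\,1+1/\eta).$$
This multiplies $(\rho-1)/\eta$ by $\eta/(1-2\eta)$, which gives $D$. We can now take $m=n-3$ further steps.

**Case 1:** $\alpha>\eta$. Then $D>0$, so the supremum defining $B$ is attained at some $v_1=\lambda v_0$ with $\lambda\ge1$. Take $\theta=\lambda^{1/m}$ in every step. We reach $(v_1,1,\Delta)$ with
$$\Delta=D\lambda\big(1-\eta(\lambda^{1/m}-1)\big)^{-m}=D\lambda^{1+\eta}+O(1/m).$$
Lemma 3 gives $\beta\ge\phi(v_1)/(1+v_1)-O(1/m)$.

**Case 2:** $\alpha=\eta$. Then $D=0$ and $\rho=B=1$. Take $\theta=2$ in every step. We reach $(2^mv_0,1,0)$, so $\beta\ge1-2^{-m}$. ∎

### 3.2 Randomized Mechanisms

For $\alpha=\eta$, MinMaxP matches Theorem 1. In this subsection let $\alpha>\eta$ and $\beta=B(\eta,\alpha)$, and let $v_1$ attain the supremum. We design the cost function first, and recover the lottery from Lemma 2.

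The lower bound suggests that, on the interval $[-1,v]$ with $v\ge1$ and $\pi=0$, the rightmost agent should pay
$$u(v)=\begin{cases}\ell(v),&0\le v\le v_0,\\ \phi(v),&v_0\le v\le v_1,\\ \beta(1+v),&v\ge v_1.\end{cases}$$
Let $s(v)$ be the right derivative of $u$, and let $w(v)=u(v)-vs(v)$. Thus $t\mapsto s(v)t+w(v)$ is a tangent to $u$ at $v$. Put $s(\infty)=w(\infty)=\beta$.

**Lemma 5.** *The function $u$ is concave, and:*

*(a) $\beta\ge1-\alpha$, and $w_0\le w(v)\le\beta\le s(v)\le s_0$ for all $v$;*

*(b) if $v_0\le v<\infty$ and $t=\eta v/(1+\eta)$, then $s(v)t+w(v)\le\rho t$.*

*Proof.* By (3.2), $u$ is continuous and $\beta\ge1-\alpha$. By (3.1) and $v_0\ge\kappa$,
$$\rho-\phi'(v_0)=\frac{\rho-1}{1-2\eta}\,(1+\eta)\Big(1-\eta-\frac\eta{v_0}\Big)\ge\frac{\rho-1}{1-2\eta}\,(1-\eta)=\rho-s_0.$$
So $\phi'(v_0)\le s_0$. The optimality of $v_1$ gives $\phi'(v_1)\le\beta$, with equality if $v_1>v_0$. If $v_1=v_0$, then $\beta=\ell(v_0)/(1+v_0)\le s_0$. In both cases $u$ is concave. Hence $s$ is nonincreasing and $w$ is nondecreasing, which proves (a).

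For (b), the tangent to $\phi$ at $v$, evaluated at $t$, equals
$$\phi(v)-\frac{v}{1+\eta}\,\phi'(v)=\rho t.$$
This settles $v<v_1$. It also settles $v=v_1$, because $\beta\ge\phi'(v_1)$. The inequality $\beta(1+t)\le\rho t$ then persists for larger $t$, since $\beta\le\rho$. ∎

For $a,b\ge0$, with the convention $b/0=\infty$, define
$$T_{a,b}(t)=s(b/a)\,t+w(b/a)\,a,\qquad F(a,b)=T_{a,b}(b).$$
By concavity,
$$F(a,b)=\min_{0\le v\le\infty}\{s(v)\,b+w(v)\,a\}.\tag{3.3}$$
Taking $v=0$ shows that $F(a,b)+F(b,a)\le a+b$. Equality holds when both $a/b$ and $b/a$ are at most $v_0$. For $a+b>0$, we can therefore define
$$U(a,b)=\begin{cases}F(a,b),&a\le b,\\ a+b-F(b,a),&a\ge b,\end{cases}\qquad h(a,b)=\frac{U(a,b)}{a+b}.$$
The value $U(a,b)$ will be the cost of the rightmost agent on the interval $[-a,b]$. Note that $U(a,b)+U(b,a)=a+b$.

**Lemma 6.** *The function $U$ is nondecreasing in $a$. The function $h$ is nondecreasing in $b$ and is at least $1-\beta$. Moreover,*
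$$\max\{\min(\alpha,h(a,b))\,(a+b),\ F(a,b)\}=U(a,b).$$

*Proof.* For $a\le b$, $U$ is a minimum of forms $sb+wa$. For $a\ge b$, it is a maximum of forms $(1-w)b+(1-s)a$. By Lemma 5(a), in each form the coefficient of $a$ is nonnegative and at most that of $b$. This gives both monotonicity claims. The bound on $h$ follows from $h(a,0)=1-\beta$ and $h(0,b)=\beta\ge\frac12$.

We always have $F\le U$, with equality if $a\le v_0b$. If $a>v_0b$, then (3.2) gives
$$h(a,b)\le h(a,a/v_0)=1-\frac{\ell(v_0)}{1+v_0}\le\alpha.$$
In this case the first term of the maximum equals $U(a,b)$. ∎

For $t\in[-a,b]$, define
$$R_{a,b}(t)=\max\Big\{\min(\alpha,h(a,b))\,(t+a),\ \sup_{0\le a'\le a}T_{a',b}(t)\Big\},$$
$$G_{a,b}(t)=\max\{R_{a,b}(t),\ R_{b,a}(-t)\}.$$
All the lines involved have slopes in $[-1,1]$, so $G_{a,b}$ is convex and 1-Lipschitz. Since $F$ is nondecreasing in $a$, Lemma 6 gives $R_{a,b}(b)=U(a,b)$. Since $w\le s$, we have $R_{a,b}(-a)=0$. Hence $G_{a,b}(b)=U(a,b)$ and $G_{a,b}(-a)=U(b,a)$. These two values sum to $a+b$, so Lemma 2 applies.

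**Mechanism 1 (Tolerant MinMaxP).** Let the reports span $[x,y]$. If $x=y$, return this point. Otherwise let $p=\max(x,\min(y,\pi))$, $a=p-x$ and $b=y-p$. Return the lottery on $[x,y]$ with cost function $t\mapsto G_{a,b}(t-p)$.

The lottery has small support. The lines $T_{a',b}$ with $b/a'\ge v_1$ are parallel, and so are those with $b/a'<v_0$. If $v_1>v_0$, the lines with $v_0\le b/a'\le v_1$ pass through a common point, by the proof of Lemma 5(b), and their slopes are monotone in $a'$. So the supremum in $R_{a,b}$ can be restricted to
$$a'\in\{\min(a,b/v_1),\ \min(a,b/v_0),\ a\}.$$
Thus $G_{a,b}$ is a maximum of eight lines, and the lottery uses at most nine points.

For fixed $\pi$, write $C_I$ for the cost function when the reports span the interval $I$.

**Lemma 7.** *Mechanism 1 satisfies*
$$C_I(t)\le C_J(t)\qquad\text{whenever }t\in I\subseteq J.\tag{3.4}$$

*Proof.* Let $I=[x,y]$ with $x<y$, since otherwise the claim is trivial.

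**Case 1:** $\pi\in I$. It suffices to show that $R_{a,b}(t)$ is nondecreasing in $a$ and in $b$ for each $t\in[-a,b]$. Its first term is nondecreasing in $b$ by Lemma 6. It is also nondecreasing in $a$, because it equals
$$\min\Big\{\alpha(t+a),\ U(a,b)\,\frac{t+a}{b+a}\Big\}$$
and $t\le b$. The supremum is clearly nondecreasing in $a$. For $\tilde b\ge b$, the affine function $T_{a',\tilde b}-T_{a',b}$ is nonnegative at $b$ by (3.3), and has nonpositive slope. So it is nonnegative at every $t\le b$.

**Case 2:** $\pi\notin I$, say $\pi<x$. For $0\le t\le b$ we have $R_{0,b}(t)=\beta t$. We also have $R_{b,0}(-t)=(1-\beta)(b-t)$. Indeed, $h(b,0)=1-\beta\le\alpha$, and for $a'\le b$,
$$T_{a',0}(-t)\le w_0(b-t)\le(1-\beta)(b-t).$$
Therefore every interval $[x,y]$ with $\pi\le x$ satisfies
$$C_{[x,y]}(t)=\max\{\beta(t-x),\ (1-\beta)(y-t)\}\qquad(x\le t\le y).\tag{3.5}$$
If $\pi\le\min J$, then (3.4) follows from (3.5). Otherwise $I\subseteq[\pi,y]\subseteq J$. Apply (3.5) to the first inclusion and Case 1 to the second. ∎

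**Lemma 8.** *Suppose that a mechanism's lottery depends only on $\pi$ and on the interval spanned by the reports, and is supported on that interval. If (3.4) holds, the mechanism is SP. For $n=2$, it suffices that (3.4) holds when $t$ is an endpoint of $I$.*

*Proof.* The mean of the lottery on $I=[x,y]$ is
$$\mu(I)=x+C_I(x)=y-C_I(y).$$
By (3.4) at the endpoints, $\mu$ is nondecreasing in $y$ and in $x$.

Suppose that one agent's misreport changes $I$ to $J=[x',y']$. If $J\supseteq I$, she does not gain, by (3.4). Otherwise, by symmetry, assume $y'<y$. Then she is located at $y$, and $x'\le x$. Her new cost is $y-\mu(J)\ge y-\mu(I)$. ∎

**Theorem 2.** *Let $0<\eta<\alpha\le\frac12$. For every $n\ge2$, Mechanism 1 is SP, is a $(1+\alpha)$-approximation for error bound $\eta$, and is $(1+B(\eta,\alpha))$-robust.*

*Proof.* Strategyproofness follows from Lemmas 7 and 8. Let $c=(b-a)/2$ and $r=(a+b)/2$, so that $a=r-c$ and $b=r+c$. An error of at most $\eta$ implies $p=\pi$ and $|c|\le\eta r$. By the symmetry of $G_{a,b}$, it suffices to show that $R_{a,b}(c)\le\beta r$ always, and that $R_{a,b}(c)\le\alpha r$ when $c\le\eta r$.

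The first term of $R_{a,b}(c)$ is at most $\alpha r\le\beta r$. Now fix $a'\le a$. The line $T_{a',b}$ has slope at least $\beta$, and by (3.3) its value at $b$ is at most $\beta(a'+b)$. Hence
$$T_{a',b}(c)\le\beta(a'+c)\le\beta r,$$
which proves the robustness. Suppose next that $c\le\eta r$.

**Case 1:** $b/a'<v_0$. Then
$$T_{a',b}(c)\le s_0c+w_0a=w_0r+(1-2w_0)c\le\big(w_0+(1-2w_0)\eta\big)r=\alpha r.$$

**Case 2:** $b/a'\ge v_0$. Let $t=\eta b/(1+\eta)$. From $c\le\eta r$ and $b=r+c$ we get $c\le t\le\eta r$. Lemma 5(b), scaled by $a'$, gives $T_{a',b}(t)\le\rho t$. For $a'=0$, this inequality is just $\beta\le\rho$. Hence
$$T_{a',b}(c)\le T_{a',b}(t)\le\rho t\le\alpha r.\qquad∎$$

Theorems 1 and 2 together determine the trade-off. The next statement describes its shape.

**Corollary 1.** *Let $0<\eta<\alpha<\frac12$.*

*(a) $B(\eta,\alpha)<s_0$, so Mechanism 1 is strictly more robust than every mixture with ratio at most $1+\alpha$ for error bound $\eta$.*

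*(b) $B(\eta,\alpha)=1-\alpha$ if and only if $\eta\le\alpha/(2-\alpha)$.*

*(c) For fixed $\eta$ and $\alpha\downarrow\eta$, we have $1-B(\eta,\alpha)=\Theta\big((\alpha-\eta)^{1/(1+\eta)}\big)$.*

*Proof.* (a) By concavity and $w_0<s_0$,
$$B=\frac{u(v_1)}{1+v_1}\le\frac{\ell(v_1)}{1+v_1}<s_0.$$

(b) If $\eta>\frac13$, the inequality in (3.2) is strict, so both conditions fail. If $\eta\le\frac13$, then $\phi(v_0)=(1-\alpha)(1+v_0)$. By concavity, $B=1-\alpha$ exactly when $\phi'(v_0)\le1-\alpha$. Since $\phi'(v_0)=(1+\eta-2\alpha)/(1-\eta)$, this is the stated condition.

(c) Let $\varepsilon=\rho-1$. For a constant $K>0$ that depends only on $\eta$,
$$1-\frac{\phi(v)}{1+v}=\frac{1+\varepsilon(Kv^{1+\eta}-v)}{1+v}.$$
We have $Kv^{1+\eta}-v\ge\frac K2v^{1+\eta}-O(1)$. So for small $\varepsilon$, the fraction is $\Theta(1/v+\varepsilon v^\eta)$, uniformly in $v\ge v_0$. Its minimum is $\Theta(\varepsilon^{1/(1+\eta)})$. ∎

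### 3.3 Two Agents

With two agents, nobody can be left behind in Lemma 4. It turns out that only the term $v=v_0$ of the supremum remains.

**Theorem 3.** *Let $n=2$, $0<\eta<\frac12$ and $\eta\le\alpha\le\frac12$. A randomized SP $(\eta,\alpha,\beta)$-good mechanism on the line exists if and only if*
$$\beta\ge\frac{\ell(v_0)}{1+v_0}=\frac12+\max\Big\{1,\frac{\eta}{1-2\eta}\Big\}\Big(\frac12-\alpha\Big).$$

*Proof.* **Lower bound.** For $\eta\le\frac13$, use Lemma 3. For $\eta>\frac13$, move the right agent from $v_*$ to $\kappa$. The profile $(-1,\kappa)$ has center $t=\eta\kappa/(1+\eta)$ and error $\eta$. So the inequality $H(t)\ge0$ in the proof of Lemma 4 holds without an agent at $t$. Hence $(v_0,1,D)$ is reachable, and Lemma 3 applies.

**Upper bound.** Let $\beta=\ell(v_0)/(1+v_0)$, and modify Mechanism 1 in two ways:

1. Use $u(v)=\min\{\ell(v),\beta(1+v)\}$, and take the tangent $\ell$ at $v=v_0$.
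2. In $R_{a,b}$, replace the supremum by the single line $T_{a,b}$.

The new $u$ is concave, equals $\ell$ on $[0,v_0]$, and satisfies Lemma 5(a). Consequently (3.3), Lemma 6, the endpoint values of $G_{a,b}$, formula (3.5), and the monotonicity of $R_{a,b}$ in $b$ all hold with the same proofs. The bounds in the proof of Theorem 2 also hold. Its Case 2 is not needed, because $c\le\eta r$ implies $b/a\le\kappa\le v_0$, and then the tangent used is $\ell$.

By Lemma 8, it remains to check (3.4) at the endpoints of $I=[x,y]$. If $\pi\in I$, then for $\tilde a\ge a$ and $\tilde b\ge b$,
$$G_{a,b}(b)=U(a,b)\le U(\tilde a,b)=R_{\tilde a,b}(b)\le R_{\tilde a,\tilde b}(b)\le G_{\tilde a,\tilde b}(b),$$
and the left endpoint is symmetric.

Otherwise, assume $\pi<x$. If $\pi\le\min J$, use (3.5). If not, handle $t=y$ by passing through $[\pi,y]$, as in Lemma 7. For $t=x$, the bound $\min(\alpha,h)\ge1-\beta$ gives
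$$C_J(x)\ge(1-\beta)(\max J-x)\ge(1-\beta)(y-x)=C_I(x).\qquad∎$$

At $\alpha=\eta$, two agents therefore admit $\beta=\max\{1-\eta,\frac{1+\eta}2\}$. The following bound is strictly larger.

**Proposition 2.** *For $n\ge3$ and $0<\eta<\frac12$, every randomized SP $(\eta,\eta,\beta)$-good mechanism on the line has $\beta\ge1-\eta^2$.*

*Proof.* By Lemma 3, $(v_*,2,0)$ is reachable. Apply Lemma 4 with $\theta$ tending to $1+1/\eta$. Then $v=\theta v_*$ tends to $(1-\eta^2)/\eta^2>\kappa$, and Lemma 3 gives $\beta\ge v/(1+v)\to1-\eta^2$. ∎

## 4 The Tree Metric Space

Tree MinMaxP is a $(1+\min(1,\eta))$-approximation for all $\eta$ simultaneously [6]. We show that no trade-off like that of Section 3 holds uniformly over trees and numbers of agents. The proof adds one step to the splitting argument of Alon et al. [2], in order to control the error.

**Theorem 4.** *For all $\eta,\varepsilon>0$, there are a finite tree and a number of agents for which every randomized SP mechanism has ratio at least $1+(1-\varepsilon)\min(1,\eta)$ for error bound $\eta$.*

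*Proof.* Choose $k\ge1$ and $m\ge2$ with $2^{-k}+2/m\le\varepsilon$. Take a complete $m$-ary tree of depth $k$, in which the edges from depth $j$ to depth $j+1$ have length $2^j$. Attach two edges of length $L=2^k/\min(1,\eta)$ to each vertex of depth $k$. The prediction is the root, and $2m^k$ agents start there.

Let $g_0=0$ and $g_{j+1}=\frac12+(\frac12-\frac1m)g_j$. We claim that for each $j\le k$, there are a vertex $z_j$ of depth $j$ and a profile $\mathbf x$ such that:

- at least $2m^{k-j}$ agents are at $z_j$;
- all agents are within distance $2^j$ of $z_j$;
- $C_{\mathbf x}(z_j)\ge2^jg_j$.

This is clear for $j=0$. Given $z_j$ with $j<k$, move $2m^{k-j-1}$ agents from $z_j$ to each of its children. By Lemma 1, the bound on the cost at $z_j$ persists. A point at distance $\delta$ from $z_j$ has average distance at least $2^j+(1-\frac2m)\delta$ from the children. So some child has expected cost at least $2^{j+1}g_{j+1}$, and we take it as $z_{j+1}$. This proves the claim.

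Since $1-g_{j+1}\le\frac12(1-g_j)+\frac1m$, we have $g_k\ge1-\varepsilon$. Finally, move two agents from $z_k$ to the ends of its two long edges. The optimal location is now $z_k$, with cost $L$, and the error is $(2^k-1)/L<\eta$. Every point $y$ has maximum cost at least $L+d(y,z_k)$. By Lemma 1, the ratio is at least $1+2^kg_k/L\ge1+(1-\varepsilon)\min(1,\eta)$. ∎

## 5 Group Strategyproofness

Requiring GSP instead of SP does not change either trade-off on the line. MinMaxP is GSP [6], and so are the new mechanisms.

**Proposition 3.** *Mechanism 1 is GSP for every $n$, and its variant in Theorem 3 is GSP for $n=2$.*

*Proof.* Suppose that a coalition changes the interval from $I=[x,y]$ to $J=[x',y']$. If $J\supseteq I$, nobody gains, by (3.4).

If $y'<y$ and $x'\le x$, the coalition contains an agent at $y$. She does not gain, by the proof of Lemma 8. The case $x'>x$ and $y'\ge y$ is symmetric.

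If $x'>x$ and $y'<y$, the coalition contains agents at both $x$ and $y$. Their truthful costs sum to $y-x$, which is the least possible sum, so they cannot both gain. ∎

## 6 Conclusion

We determined the best robustness on the line that is compatible with a prescribed ratio up to a prescribed prediction error, both for two agents and in the worst case over the number of agents. For $0<\eta<\alpha<\frac12$, the mixture of MinMaxP and LRM is never optimal.

Two questions remain open. First, for fixed $n\ge3$, our bounds locate the optimum only within $O(1/n)$. We do not know whether a bounded number of agents suffices to force $B(\eta,\alpha)$ in general. Second, we prescribed the ratio at two levels of error, and it would be interesting to characterize all achievable curves of ratio against error.
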